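# Gradient Penalized Wasserstein GANs with Optimal Critics Can Follow Any Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The WGAN-GP updates its generator in a direction that need not be the steepest descent direction of its loss. We determine how far apart the two can be. We take an optimal critic and a generator that outputs the data distribution shifted by a vector $\theta\in\mathbb R^d$, $d\ge2$. On this problem the exact Wasserstein GAN moves straight to $\theta=0$, whatever the data. For the WGAN-GP we prove that the choice of data alone can make the update approximate any continuous vector field vanishing at the origin, on any ball. At the same time it can make the loss approximate any continuous, even, nonnegative function vanishing there, with the same scale factor. These restrictions are necessary, and altering an arbitrarily small fraction of a given smooth data distribution suffices. Training with a perfect critic can therefore climb its own loss or cycle forever. The First Order GAN, which was designed to restore steepest descent, can also follow any planar vector field.

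## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) trains a generator with the help of a critic. The usual justification is that, once the critic is optimal, the generator performs gradient descent on a divergence between the target and generated distributions. Oscillations are then blamed on a critic that is too weak or too slow.

Seward et al. (2018) pointed out a gap in this justification for the WGAN-GP (Gulrajani et al., 2017). The gradient penalty is evaluated on chords between real and generated samples, so it depends on the generator. The generator update ignores this dependence. They conjectured that the update is nevertheless often close to steepest descent, and they proposed the First Order GAN to close the gap.

This raises the question we answer here: with an optimal critic, what relation between the loss and the update is guaranteed?

Up to scale and uniform approximation, the answer is none, even when the generator only has to undo a translation of the data. Informally:

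- **A.** The WGAN-GP update can be any vector field that vanishes at the solution.
- **B.** Independently, the loss can be any even nonnegative function that vanishes at the solution.
- **C.** An arbitrarily small fraction of the data can determine both, for all nearly optimal critics at once.
- **D.** In the plane, the First Order GAN update can be any vector field on a disc.

Section 2 fixes notation and Section 3 reviews what was known. Section 4 states A to C and explains the mechanism, and Section 5 states D. Section 6 draws consequences for training. The theorems are proved in the Appendix.

## 2 Notation, Definitions and Assumptions

Throughout, $d\ge2$ and $\lambda>0$. We call a distribution on $\mathbb R^d$ *smooth* if it has a density in $C_c^\infty(\mathbb R^d)$.

**Definition 1 (Gradient Penalized Divergence).** Let $\psi(r)$ be one of $(r-1)^2$, $(r-1)_+^2$ and $r^2$. For $f\in C^1(\mathbb R^d)$ set
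$$\tau(\mathbb P\Vert\mathbb Q;f)=\mathbb E\big[f(x)-f(x')-\lambda\,\psi\big(|\nabla f(tx+(1-t)x')|\big)\big],$$
where $x\sim\mathbb P$, $x'\sim\mathbb Q$ and $t\sim\mathcal U([0,1])$ are independent. Let $\tau(\mathbb P\Vert\mathbb Q)=\sup_f\tau(\mathbb P\Vert\mathbb Q;f)$.

The three choices of $\psi$ give the WGAN-GP, the WGAN-LP (Petzka et al., 2018) and the zero-centered variant. The supremum need not be attained, so we work with approximate maximizers.

**Definition 2 (Nearly Optimal Critic).** A critic $f$ is *$\gamma$-optimal* if $\tau(\mathbb P\Vert\mathbb Q;f)\ge\tau(\mathbb P\Vert\mathbb Q)-\gamma$.

**Assumption 1 (Shift Generator).** The generated distribution $\mathbb Q_\theta$ is the law of $x+\theta$, where $x\sim\mathbb P$ and $\theta\in\mathbb R^d$.

This is a perfect generator with a wrong output bias, and $\theta=0$ is the unique solution. Given a critic $f$, training moves $\theta$ in the direction of the *update*
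$$U(\theta;f)=\nabla_\theta\mathbb E_{\mathbb Q_\theta}[f]=\mathbb E_{\mathbb Q_\theta}[\nabla f].$$

## 3 Expectations Derived From Related Work

For the Wasserstein GAN (Arjovsky et al., 2017), Assumption 1 makes training trivial. The loss is $|\theta|$ for every $\mathbb P$. An optimal $1$-Lipschitz critic satisfies $f(x)-f(x+\theta)=|\theta|$ on the data, so if it is differentiable and $\theta\ne0$, its update is $-\theta/|\theta|$.

Replacing the Lipschitz constraint by a penalty changes the loss. Milne and Nachman (2022) identified the one-sided version with a congested transport cost, in which the density of the interpolates acts as a local speed limit. For quadratic penalties, Mroueh et al. (2018) described the critic by a weighted Poisson equation. Our view of the interpolates as a conductivity comes from these two papers. Experiments by Stanczuk et al. (2021) and Korotin et al. (2022) show that trained critics approximate the Wasserstein distance poorly.

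The closest result on the update is Lemma 8 of Seward et al. (2018). It gives a one-dimensional family in which the update is not a fixed multiple of the gradient of the loss. This leaves open whether the update is still a descent direction, either for this loss or for another one.

Mescheder et al. (2018) proved that the WGAN-GP can fail to converge when the critic takes a fixed number of steps. They suggested that an exactly optimal critic, or the two time-scale rule of Heusel et al. (2017), might restore convergence. We show that an optimal critic does not give global convergence.

Theorems saying that a structured class of systems contains all dynamics are known for markets (Debreu, 1974), competing species (Smale, 1976) and replicator learning in matrix games (Andrade et al., 2021). We borrow the form of our question from them. Andrade et al. embed the target system in a larger game through a change of coordinates. Here the adversary has been optimized out, the parameter space and its coordinates are fixed, and the loss is prescribed too.

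*Table 1: The shift generator with an optimal critic, as the data distribution varies. "Arbitrary" means up to scale and uniform approximation, under the restrictions in the theorems.*

| Method | Loss | Update |
|---|---|---|
| WGAN | $\lvert\theta\rvert$ | $-\theta/\lvert\theta\rvert$ |
| WGAN-GP and WGAN-LP (Theorem 1) | arbitrary | arbitrary, independently of the loss |
| First Order GAN, $d=2$ (Theorem 2) | not studied here | arbitrary on a disc |

## 4 Gradient Penalized Wasserstein Divergence

Let $\Theta$ be a closed ball centered at the origin. A few restrictions are immediate.

- A suitable linear critic shows that $\tau\ge0$, and clearly $\tau(\mathbb P\Vert\mathbb P)=0$.
- Replacing $f$ by $-f$ shows that $\tau$ is symmetric. By translation invariance, the loss is even in $\theta$.
- At $\theta=0$, the critics $f$ and $-f$ are equally good and give opposite updates.

**Definition 3 (Admissible Pair).** Continuous maps $V:\Theta\to\mathbb R^d$ and $L:\Theta\to\mathbb R$ form an *admissible pair* if $V(0)=0$, $L(0)=0$, and $L(\theta)=L(-\theta)\ge0$ for all $\theta$.

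Our main result says that there are no other restrictions.

**Theorem 1.** *Let $(V,L)$ be admissible, let $\mathbb P_0$ be smooth, and let $\epsilon,\delta\in(0,1)$. There is $\eta>0$ such that, for every sufficiently large $c$, there is a smooth $\mathbb P_1$ with the following property. For the data distribution*
$$\mathbb P=(1-\delta)\mathbb P_0+\delta\,\mathbb P_1,$$
*every $\theta\in\Theta$, and every $\eta c$-optimal critic $f$ for $(\mathbb P,\mathbb Q_\theta)$,*
$$\big|c^{-1}U(\theta;f)-V(\theta)\big|\le\epsilon\qquad\text{and}\qquad\big|c^{-1}\tau(\mathbb P\Vert\mathbb Q_\theta)-L(\theta)\big|\le\epsilon .$$
*Conversely, a continuous pair that can be approximated in this way for every $\epsilon$ is admissible.*

*Proof.* See Appendix A.1. ∎

The construction is easiest to describe in electrical terms. When slopes are large, the critic is approximately the potential of a current that enters at real samples and leaves at generated ones. The conductivity is the density of the interpolates.

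Chords between distant clusters cross regions that contain almost no data and make them highly conductive. We use such chords to surround a small cavity with a nearly perfect conductor. A light generated cluster feels no force while it lies in the conductor. It contributes to the update only for those $\theta$ that bring it into the cavity.

This contribution is a compactly supported vector field in $\theta$. If it were a gradient, its integral would vanish. Because of the term that the update rule ignores, the integral is nonzero (Lemma 3). Translating, rotating and shrinking the cavity therefore gives an approximate identity for vector fields, from which every field can be assembled.

## 5 First Order Penalized Wasserstein Divergence

**Definition 4 (First Order GAN; Seward et al., 2018).** Let $\mu>0$, and let $\mathbb P,\mathbb Q$ have disjoint compact supports. For $f\in C^1(\mathbb R^d)$ and independent $x\sim\mathbb P$, $x'\sim\mathbb Q$, set
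$$\tau_P(\mathbb P\Vert\mathbb Q;f)=\mathbb E\Big[f(x)-f(x')-\lambda\frac{(f(x)-f(x'))^2}{|x-x'|}\Big],$$
$$\Phi_f(x')=\frac{\mathbb E_x\big[(x-x')(f(x)-f(x'))\,|x-x'|^{-3}\big]}{\mathbb E_x\big[|x-x'|^{-1}\big]},$$
$$\tau_F(\mathbb P\Vert\mathbb Q;f)=\tau_P(\mathbb P\Vert\mathbb Q;f)-\mu\,\mathbb E\big[\big(|\nabla f(x')|-|\Phi_f(x')|\big)^2\big].$$
For a small *stretch* $\alpha>0$, let $\mathbb Q'_\theta$ be the law of $x'+t(x-x')$, with independent $x\sim\mathbb P$, $x'\sim\mathbb Q_\theta$ and $t\sim\mathcal U([0,\alpha])$. The First Order GAN uses the update $U(\theta;f)$, where $f$ maximizes $\tau_F(\mathbb P\Vert\mathbb Q'_\theta;\cdot)$.

Theorem 2 of Seward et al. asserts that this update is approximately a direction of steepest descent, without bounding the error. Our second result shows that no useful bound holds under their standing assumptions alone. Let $\mathbb D$ be the closed unit disc.

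**Theorem 2.** *Let $d=2$, let $V:\mathbb D\to\mathbb R^2$ be continuous, and let $\epsilon>0$. There are a finitely supported $\mathbb P$, a point $\theta^*$ and $c>0$ such that the following holds for every sufficiently small stretch and every $\theta\in\theta^*+\mathbb D$. The supports of $\mathbb P$ and $\mathbb Q'_\theta$ are disjoint, $\tau_F(\mathbb P\Vert\mathbb Q'_\theta;\cdot)$ has a maximizer, and every maximizer $f$ satisfies*
$$\big|c^{-1}U(\theta;f)-V(\theta-\theta^*)\big|\le\epsilon .$$

*Proof.* See Appendix A.2. ∎

## 6 Consequences for Training

### 6.1 Ascent and Cycles

Take $L=|\theta|^2/2$ and $V=\theta$ in Theorem 1. The rescaled loss is then uniformly close to a bowl centered at the solution, while the rescaled update is uniformly close to the steepest *ascent* field of that bowl.

One might still hope that the update descends some other objective. This fails too.

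**Corollary 1.** *Write $\theta=(\zeta,\theta')\in\mathbb C\times\mathbb R^{d-2}$. Fix $b\in(0,1/2)$ and let $D=\{b\le|\zeta|\le2,\ |\theta'|\le2\}$. There are a smooth $\mathbb P$ and $\bar h>0$ such that, for every choice of $1$-optimal critics for the divergence in Definition 1:*

1. *If $\theta_0\in D$ and $\theta_{k+1}=\theta_k+h_kU(\theta_k;f_k)$, with $0<h_k\le\bar h$ and $\sum h_k=\infty$, then $\theta_k$ stays in $D$ and $\zeta_k$ winds around the origin infinitely often.*
2. *There is no $C^1$ function $F$ with $\nabla F\cdot U<0$ throughout $D$.*

*Proof.* Apply Theorem 1 with $\Theta\supset D$, $\eta c\ge1$ and
$$V(\zeta,\theta')=\big((1-|\zeta|^2)\zeta+i\zeta,\ -\theta'\big).$$
Absorb $c$ into the step sizes. For $\theta_k\in D$, with constants depending only on $b$,
$$|\zeta_{k+1}|=|\zeta_k|+h_k\big((1-|\zeta_k|^2)|\zeta_k|+O(\epsilon+\bar h)\big),\qquad|\theta'_{k+1}|\le(1-h_k)|\theta'_k|+h_k\epsilon .$$
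The argument of $\zeta_k$ increases by $h_k(1+O(\epsilon+\bar h))$. For small $\epsilon$ and $\bar h$ this proves the first claim.

For the second, the assumption gives $\nabla F\neq0$ on $D$. Consider the circle $\{|\zeta|=1,\theta'=0\}$, on which $V$ is the unit tangent field. Since $\nabla F\cdot U<0$ and $|c^{-1}U-V|\le\epsilon$, at each $\theta\in D$ some vector within $2\epsilon$ of $V$ has negative product with $\nabla F$ throughout a neighborhood of $\theta$. A partition of unity gives a smooth field $\tilde V$ with $|\tilde V-V|\le2\epsilon$ and $\nabla F\cdot\tilde V<0$ on $D$. For small $\epsilon$, the flow of $\tilde V$ started on that circle never leaves the compact set $D$. Along it $F$ decreases at a rate bounded away from zero, which is impossible. ∎

After rescaling the disc, the same proof applies to the First Order GAN through Theorem 2.

### 6.2 Scope

The data distributions above are engineered, and their diameter is very large compared with $\lambda$. We do not claim that natural data behave this way, or that Theorem 1 holds when both $\lambda$ and the diameter are fixed. The critics are unrestricted and use population expectations. The approximations are uniform and do not control derivatives, so they do not decide stability in an arbitrarily small neighborhood of $\theta=0$.

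The theorems do show that an optimal critic, a smooth density, a correctly specified model and small steps together give no global guarantee for the WGAN-GP. Such a guarantee needs a further assumption on the data or the critic, or a different update rule.

## Appendix A: Proofs

### A.1 Gradient Penalized Divergence

**Proof of Theorem 1.** The converse follows from the restrictions listed before Definition 3. For the main statement we study a quadratic critic objective and the pairs *attainable* for it (Definition 5), in the variable $y=\theta/2$.

- Lemma 2 shows that attainable pairs form a convex cone, and that the data can be taken of the form $(1-\delta)\mathbb P_0+\delta\mathbb P_1$.
- Lemma 3 analyzes one cavity, and Lemma 4 shows that its force and energy are attainable.
- Lemma 5 deduces that $y\mapsto(V(2y),2L(2y))$ is within $\epsilon/2$ of an attainable pair.
- Lemma 6 transfers that pair to $\tau$.

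Apply Lemma 6 with $\eta+\sqrt{14K\eta}\le\epsilon/2$. The theorem follows, with its $c$ and $\eta$ equal to the lemma's $c/(2\lambda)$ and $\eta/2$. ∎

A *profile* is a nonzero, nonnegative function in $C_c^\infty(\mathbb R^d)$. A vector subscript on a function denotes translation, so $\pi_y=\pi(\cdot-y)$.

For profiles $p,q$, let $\sigma[p,q]$ be the image of $p(x)q(x')\,dx\,dx'\,dt$, $t\in[0,1]$, under $tx+(1-t)x'$. It is bilinear and symmetric in $(p,q)$. Substituting $s=t/(1-t)$ shows that its density is
$$\sigma[p,q](\xi)=\int p(x)\int_0^\infty(1+s)^{d-2}\,q\big(\xi+s(\xi-x)\big)\,ds\,dx.\tag{1}$$

Let $B=\Theta/2$. We translate space so that the real and generated densities are $\pi_{-y}$ and $\pi_y$, with $y\in B$. For $u\in C^1(\mathbb R^d)$ and $\sigma=\sigma[\pi_{-y},\pi_y]$, define
$$J^\pi_y(u)=2\int u\,(\pi_{-y}-\pi_y)-\int|\nabla u|^2\sigma,\qquad U^\pi_y(u)=\int\pi_y\nabla u,$$
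$$E^\pi_y=\sup_uJ^\pi_y(u),\qquad K^\pi_y=\int\pi_y^2/\sigma,$$
where $0/0=0$. Replacing $(\pi,u)$ by $(m\pi,u/m)$ with $m>0$ leaves all four quantities unchanged. So does translating $\pi$ and $u$ together.

**Lemma 1 (basic bounds).** *For each profile $\pi$, the quantities $E^\pi_y$ and $K^\pi_y$ are bounded on $B$. Both are subadditive in $\pi$.*

*Proof.* Assume $\int\pi=1$. With $x\sim\pi_{-y}$, $x'\sim\pi_y$ and $\xi=tx+(1-t)x'$,
$$J^\pi_y(u)=\mathbb E\big[2\nabla u(\xi)\cdot(x-x')-|\nabla u(\xi)|^2\big]\le\mathbb E|x-x'|^2 .$$
For $\xi\in\operatorname{supp}\pi_y$ and $x\in\operatorname{supp}\pi_{-y}$, the map $s\mapsto\pi_y(\xi+s(\xi-x))$ has a Lipschitz constant $C$ independent of $\xi,x,y$. Hence (1) gives $\sigma\ge\pi_y^2/(2C)$, and $K_y^\pi\le2C\operatorname{vol}(\operatorname{supp}\pi)$.

For subadditivity, discard the cross terms of $\sigma$ and use $(a+b)^2/(s+t)\le a^2/s+b^2/t$. ∎

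**Definition 5 (Attainable Pair).** A continuous pair $(V,L)$ on $B$ is *attainable with constant $K$* if for every $\eta>0$ there are a profile $\pi$, a number $c>0$ and a finite set $\mathcal V\subset C_c^\infty(\mathbb R^d)$ with the following property. For every $y\in B$,
$$K^\pi_y\le cK,\qquad E^\pi_y\le c(L(y)+\eta),$$
and some $u^y\in\mathcal V$ satisfies
$$J^\pi_y(u^y)\ge c(L(y)-\eta),\qquad|U^\pi_y(u^y)-cV(y)|\le c\eta .$$

It matters that $K$ does not depend on $\eta$. Since $E_y^\pi\ge0$, attainable pairs have $L\ge0$.

**Lemma 2 (gluing).** *Attainable pairs form a convex cone. Moreover, let $p_0$ be a smooth probability density and $\delta\in(0,1)$. After increasing $K$ by $1$, Definition 5 can be satisfied, for each $\eta$, with every sufficiently large $c$ and with $\pi=(1-\delta)p_0+\delta p_1$, where $p_1$ is a smooth probability density.*

*Proof.* Take finitely many profiles $\pi^j$ and finite sets $\mathcal V^j$. Enclose the supports of all $\pi^j_{\pm y}$ and all members of $\mathcal V^j$ in a ball $W_j$. Translate these configurations so that the balls are at mutual distance at least $R$.

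Let $\pi=\sum\pi^j$ and $u=\sum u^j$ with $u^j\in\mathcal V^j$. A chord between different balls has a fraction $O(1/R)$ of its length in $\bigcup W_j$. A chord within one ball stays there. Therefore, uniformly in $y$ and $u$,
$$U^\pi_y(u)=\sum_jU^{\pi^j}_y(u^j),\qquad J^\pi_y(u)=\sum_jJ^{\pi^j}_y(u^j)-O(1/R).$$
Lemma 1 bounds $E^\pi_y$ and $K^\pi_y$ by the corresponding sums.

Now let two pairs be attainable with constants $K_1,K_2$, and take witnesses $(\pi^j,c_j,\mathcal V^j)$ at precision $\eta$. For large $c$, glue $\lfloor c/c_j\rfloor$ copies of each, rescaled so that together they have mass $\delta$. Include one untranslated copy of $(1-\delta)p_0$, with the critic $0$. Choose $R$ so that the gluing error is at most $1$.

All errors relative to $c$ times the sum of the pairs are at most $2c\eta+O(1)$, and $K_y^\pi\le c(K_1+K_2)+O(1)$. So the sum is attainable with constant $K_1+K_2+1$. The same argument with one pair proves the last assertion. Positive multiples are obtained by changing $c$. ∎

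We next describe the cavity. Let
$$T=\Big\{x:\ x_i>0\text{ for all }i,\ \sum_ix_i<1\Big\},\qquad e=\frac{(1,\dots,1)}{\sqrt d},\qquad S\rho(x)=\int_0^\infty\rho(x-se)\,ds .$$
Note that $\partial_eS\rho=\rho$. Let $\beta$ be a smooth radial probability density that is positive exactly on the open unit ball. For $y\in\mathbb R^d$ define
$$g(y)=\max_{v\in H_0^1(T)}\Big\{-2\int_Tv\,\beta_y-\int_T(1+S\beta_y)|\nabla v|^2\Big\},\qquad\phi(y)=\int_T\beta_y\nabla v^y,\tag{2}$$
where $v^y$ is the maximizer.

**Lemma 3 (the force has nonzero mean).** *The functions $g\ge0$ and $\phi$ are smooth and supported in $\{|y|\le2\}$. Moreover $\int g>0$, and $\int\phi=me$ for some $m>0$.*

*Proof.* The quadratic form in (2) is uniformly coercive. It and the linear term depend smoothly on $y$. Hence $v^y$ is unique and depends smoothly on $y$ in $H^1_0(T)$. It vanishes when $\beta_y$ vanishes on $T$, which gives the support claim.

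The maximizer solves $\nabla\cdot((1+S\beta_y)\nabla v^y)=\beta_y$ in $T$. For $y\in T$, its gradient therefore cannot vanish almost everywhere on $T\cap\{\beta_y>0\}$. Thus $\int_T\beta_y|\nabla v^y|^2>0$, and also $g(y)=\int_T(1+S\beta_y)|\nabla v^y|^2>0$.

Differentiate (2) in $y$ along $e$. By optimality, $v^y$ may be held fixed. The derivatives of $\beta_y$ and $S\beta_y$ are $-\partial_e\beta_y$ and $-\beta_y$. Integrating by parts gives
$$\partial_eg(y)=-2\,e\cdot\phi(y)+\int_T\beta_y|\nabla v^y|^2 .$$
The last term is the one the update rule ignores. The left side integrates to zero over $\mathbb R^d$, so $e\cdot\int\phi>0$.

Finally, coordinate permutations preserve $T$, $e$ and $\beta$. They therefore fix $\int\phi$, which must be a multiple of $e$. ∎

**Lemma 4 (building a cavity from data).** *If $r>0$ and $\operatorname{dist}(z,\mathbb Re)\ge3r$, then the following pair is attainable:*
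$$V(y)=\phi\Big(\frac{y-z}r\Big),\qquad L(y)=r\,g\Big(\frac{y-z}r\Big)+r\,g\Big(\frac{-y-z}r\Big).$$

*Proof.* Fix $\eta\in(0,1)$.

**Step 1: the limiting problem.** Let $G=z+rT$, and let $G'$ be its open $1$-neighborhood. Put $\rho^1(x)=r^{-1}\beta(x/r)$, so that $S\rho^1(x)=(S\beta)(x/r)$.

Choose a profile $\rho^0$ such that $\rho^0_y=0$ and $S\rho^0_y=\frac12$ on $G'$ for all $y\in B$. For example, multiply a probability density in $e\cdot x$, supported far along the negative axis, by a wide transversal cutoff of height $\frac12$. Set
$$\rho=\rho^0+\rho^1,\qquad\chi^y=S\rho_y+S\rho_{-y},$$
so that $\chi^y\ge1$ on $G'$. For $v\in H_0^1(G)$ let
$$I_y(v)=2\int_Gv\,(\rho_{-y}-\rho_y)-\int_G\chi^y|\nabla v|^2,$$
and let $w^y$ be the maximizer.

The functions $\rho^1_{\pm y}$ and $S\rho^1_{\pm y}$ are supported within distance $r$ of the line $\pm y+\mathbb Re$. These two tubes cannot both meet $G$, since that would give $\operatorname{dist}(z,\mathbb Re)\le2r$.

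If the tube about $-y$ misses $G$, the substitution $v(x)=r\hat v((x-z)/r)$ turns $I_y$ into $r^d$ times the functional in (2) at $(y-z)/r$. If the tube about $y$ misses $G$, the same holds for $-v$ at $(-y-z)/r$. The terms of $V$ and $L$ belonging to a tube that misses $G$ are zero. In both cases,
$$\max I_y=r^{d-1}L(y),\qquad\int_G\rho_y\nabla w^y=r^{d-1}V(y).\tag{3}$$

The map $y\mapsto w^y$ is continuous into $H_0^1(G)$, and $B$ is compact. So there is a finite set $\mathcal V_0\subset C_c^\infty(G)$ that contains, for each $y\in B$, a function $v$ with
$$I_y(v)\ge r^{d-1}L(y)-\eta,\qquad\Big|\int\rho_y\nabla v-r^{d-1}V(y)\Big|\le\eta .\tag{4}$$

**Step 2: the data.** Let $\Omega$ be an open ball about the origin containing $\overline{G'}$ and the supports of all $\rho_y$, $y\in B$. The facets of $G$ bound open half-spaces $\Pi_0,\dots,\Pi_d$ whose union is $\mathbb R^d\setminus\overline G$. Let $\gamma^i$ be a profile that is positive exactly on the convex set $D_i=\Pi_i\cap2\Omega$.

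Choose $n_i$ parallel to $\partial\Pi_i$ so that no two of $e,n_0,\dots,n_d$ are parallel. For the facet orthogonal to a coordinate vector, take the next coordinate vector in cyclic order. For the remaining facet take $(1,-1,0,\dots,0)$.

Choose real numbers $\omega_i$ such that no nontrivial integer combination of the $\omega_in_i$ lies in $\mathbb Re$. Almost every choice works. Define the set of *sites*
$$A=\Big\{\Lambda\sum_{i=0}^dk_i\omega_in_i:\ k_i\in\{0,\dots,M-1\}\Big\},$$
and let $A_i$ consist of the sites with $k_i=0$. Then $|A|=M^{d+1}$, $|A_i|=M^d$ and $A\subset A_i+\mathbb Rn_i$. Our profile is
$$\pi=\frac\kappa R\sum_{a\in A}\rho_a\;+\;\beta_{Re}\;+\;R^{-1/4}\sum_{i=0}^d\sum_{a\in A_i}\big(\gamma^i_{a+Rn_i}+\gamma^i_{a-Rn_i}\big).$$
We call the three kinds of summand *cells*, the *pole* and *anchors*. The pole and the anchors are the *far pieces*.

The parameters are chosen in the following order.

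1. Take $\kappa>0$ so small that $C_1\kappa\max_{v\in\mathcal V_0}\|\nabla v\|_\infty^2<\eta$, where $C_1=1+(\int\rho)^2$.
2. By Lemma 1 and invariance under scaling and translation, each far piece on its own has $E_y,K_y\le C_0$, with $C_0$ independent of all four parameters. Take $M$ so large that
$$C_0\big(1+2(d+1)M^d\big)\le\eta\kappa|A|.\tag{5}$$
3. Take $\Lambda$ large enough for Step 3, and so that the balls $a+\Omega$ are disjoint.
4. Let $R\to\infty$. Constants in $O(1/R)$ may depend on all earlier choices.

**Step 3: the interpolates near a site.** For $a\in A$ and $\xi\in\overline\Omega$, put
$$\tilde\sigma(\xi)=\frac{R^2}\kappa\,\sigma[\pi_{-y},\pi_y](a+\xi).$$
We claim that $\tilde\sigma=\sigma_1+\sigma_2+\sigma_3$, with nonnegative terms that satisfy the following as $R\to\infty$, uniformly in $a$ and $y$.

- **(a)** $\sigma_1\to\chi^y$ uniformly on $\overline\Omega$.
- **(b)** $\sigma_2$ eventually vanishes on each compact subset of $G$. It tends to infinity uniformly on each compact subset of $\overline\Omega\setminus\overline G$.
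- **(c)** $\limsup\int_\Omega\sigma_3\le C_1\kappa$.

*Proof of (a).* Let $\sigma_1$ collect the chords between a cell and the pole. Replacing $s$ by $s/R$ in (1) gives
$$R\,\sigma[\beta_{Re-y},\rho_{a'+y}](a+\xi)=\int\beta(x)\int_0^\infty\Big(1+\frac sR\Big)^{d-2}\rho_{a'+y}\Big(a+\xi-se+\frac sR(a+\xi+y-x)\Big)\,ds\,dx .$$
For large $R$, only a bounded range of $s$ contributes. So the expression converges uniformly to $S\rho_y(\xi+a-a')$. If $a'\ne a$, then $a-a'\notin\mathbb Re$, and this limit vanishes on $\overline\Omega$ when $\Lambda$ is large. Exchanging the real and generated ends gives $S\rho_{-y}$ in the same way.

*Proof of (b).* Let $\sigma_2$ collect the chords between far pieces. Their endpoints are $Rn+O(1)$ and $Rn'+O(1)$, with $n,n'\in\{e,\pm n_0,\dots,\pm n_d\}$. Unless $n=-n'$, they eventually miss every bounded set.

It remains to consider $\gamma^i_{a'+Rn_i-y}$ and $\gamma^i_{a''-Rn_i+y}$, and the same pair with $-y$ in place of $y$. A point on such a chord belongs to
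$$ta'+(1-t)a''+(2t-1)(Rn_i-y)+D_i .$$
If it lies in $a+\overline\Omega$, then $2t-1=O(1/R)$. It is then within $O(1/R)$ of the cylinder $\frac12(a'+a'')+D_i+\mathbb Rn_i$.

The distance from $\frac12(a'+a'')-a$ to $\mathbb Rn_i$ is proportional to $\Lambda$. If it is positive, the cylinder stays away from $a+\overline\Omega$ for large $\Lambda$. If it is zero, the cylinder lies in $a+\Pi_i$, which is disjoint from $a+G$. This proves the first assertion.

For the second, take $a'=a''\in A_i$ with $a-a'=\ell n_i$. Let $\Gamma_t$ be the density of the image of $\gamma^i\otimes\gamma^i$ under $tx+(1-t)x'$. It is jointly continuous for $t$ near $\frac12$, and $\Gamma_{1/2}>0$ on $D_i$. This pair of anchors contributes
$$\frac{R^{3/2}}\kappa\int_0^1\Gamma_t\big(\xi+\ell n_i-(2t-1)(Rn_i-y)\big)\,dt$$
to $\sigma_2(\xi)$. Substitute $(2t-1)R=\ell+s$ and keep only $s$ in a small fixed interval about $0$. On each compact subset of $D_i$, the contribution is then at least a positive constant times $R^{1/2}$. The open sets $D_i$ cover $\overline\Omega\setminus\overline G$, so (b) follows.

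*Proof of (c).* Let $\sigma_3$ collect the remaining chords. A cell and an anchor have mass product $O(\kappa R^{-5/4})$, and a fraction $O(1/R)$ of each chord lies in $a+\Omega$. They contribute $O(R^{-1/4})$ to $\int_\Omega\sigma_3$.

The cell at $a$ paired with itself contributes $\kappa(\int\rho)^2$. Any other cell paired with itself contributes nothing. Chords between distinct cells have length of order $\Lambda$, so together they contribute at most $\kappa$ when $\Lambda$ is large. This proves (c).

By (a) and (b), $\tilde\sigma\ge\frac12$ on $\Omega$ for large $R$.

**Step 4: the local upper bound.** For $v\in H^1(\Omega)$ let
$$\tilde I(v)=2\int_\Omega v\,(\rho_{-y}-\rho_y)-\int_\Omega\tilde\sigma|\nabla v|^2 .$$
We claim that, for large $R$ and all $a,y,v$,
$$\tilde I(v)\le r^{d-1}L(y)+\eta .\tag{6}$$
We use the standard compactness argument for a perfectly conducting limit. Suppose that (6) fails for $v_k$ along a sequence with $R_k\to\infty$ and $y_k\to y$. Adding a constant to $v_k$ does not change $\tilde I$, so assume that $v_k$ has mean zero.

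Since $\tilde I(v_k)>0$ and $\tilde\sigma\ge\frac12$, the Poincaré inequality bounds both $\|v_k\|_{H^1}$ and $\int\tilde\sigma|\nabla v_k|^2$. Pass to a weak limit $v$. By (b), $\nabla v=0$ on $\Omega\setminus\overline G$, which is connected because $d\ge2$. After subtracting a constant, $v$ vanishes there. As $G$ is a Lipschitz domain, $v\in H_0^1(G)$.

By (a) and weak lower semicontinuity, $\limsup\tilde I(v_k)\le I_y(v)$. By (3), this is at most $r^{d-1}L(y)$. Since $L$ is continuous, we have a contradiction.

**Step 5: conclusion.** The chords within a single far piece avoid the balls $a+\Omega$. Keep only those chords and the part of $\sigma$ inside the balls. By (5) and (6), every $u$ satisfies
$$J_y^\pi(u)\le\eta\kappa|A|+\kappa\sum_{a\in A}\tilde I\big(u(a+\cdot)/R\big)\le\kappa|A|\big(r^{d-1}L(y)+2\eta\big).$$
The same splitting, with $\tilde\sigma\ge\frac12$, gives
$$K_y^\pi\le\kappa|A|\Big(1+2\int\rho^2\Big).$$

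Given $y$, take $v$ from (4) and set $u^y=R\sum_{a\in A}v(\cdot-a)$. Then $U_y^\pi(u^y)=\kappa|A|\int\rho_y\nabla v$. By (a), (b), (c) and the choice of $\kappa$, for large $R$,
$$J_y^\pi(u^y)=\kappa\sum_{a\in A}\tilde I(v)\ge\kappa|A|\big(I_y(v)-\eta\big)\ge\kappa|A|\big(r^{d-1}L(y)-2\eta\big).$$
This is Definition 5 with $c=\kappa|A|r^{d-1}$ and precision $2\eta r^{1-d}$. The constant $K=r^{1-d}(1+2\int\rho^2)$ does not depend on $\eta$. ∎

**Lemma 5 (density).** *Every admissible pair on $B$ is a uniform limit of attainable pairs.*

*Proof.* Let $\mathcal C$ be the uniform closure of the attainable pairs. It is a closed convex cone by Lemma 2. It is invariant under orthogonal changes of coordinates, because these can be applied to profiles and critics. By approximation, it suffices to treat $V,L\in C_c(\mathbb R^d\setminus\{0\})$ with $L$ even and nonnegative.

Let $O$ be orthogonal. Let $\ell\ge0$ be continuous, with compact support disjoint from the line $\mathbb R\,Oe$. For small $r$, Lemma 4 and Riemann sums show that $\mathcal C$ contains the pair
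$$V_r(y)=\int\ell(z)\,r^{-d}\,O\phi\Big(O^{-1}\frac{y-z}r\Big)dz,\qquad L_r(y)=r\sum_\pm\int\ell(z)\,r^{-d}\,g\Big(O^{-1}\frac{\pm y-z}r\Big)dz .$$
By Lemma 3, uniformly as $r\to0$,
$$V_r(y)\to m\,\ell(y)\,Oe,\qquad L_r(y)/r\to\big(\ell(y)+\ell(-y)\big)\int g .\tag{7}$$
In particular $L_r\to0$, so $(\ell\,Oe,0)\in\mathcal C$.

Every nonzero point has a neighborhood that avoids the axes of some orthonormal basis. Use a partition of unity, and take positive and negative parts of the coordinates in these bases. This writes any field $V\in C_c(\mathbb R^d\setminus\{0\})$ as a finite sum of fields $\ell\,Oe$. Hence $(V,0)\in\mathcal C$.

Apply this to $-V_r$ to get $(0,L_r/r)\in\mathcal C$. By (7), $(0,\ell(y)+\ell(-y))\in\mathcal C$. Another partition of unity writes $L/2$ as a finite sum of such functions $\ell$. Since $L$ is even, $(0,L)\in\mathcal C$, and hence $(V,L)\in\mathcal C$. ∎

**Lemma 6 (return to the gradient penalty).** *Let $(V,L)$ be attainable and $\eta\in(0,1)$. Suppose that a probability density $\pi$ satisfies the inequalities of Definition 5 with constants $K,c,\eta$, where $c$ is sufficiently large in terms of $\lambda$, $\eta$ and $\max L$. Let $\mathbb P$ have density $\pi$. Then, for $y\in B$, $\theta=2y$ and every $c\eta/(4\lambda)$-optimal critic $f$,*
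$$|4\lambda\,\tau(\mathbb P\Vert\mathbb Q_\theta)-cL(y)|\le2c\eta,\qquad|2\lambda\,U(\theta;f)-cV(y)|\le c\big(\eta+\sqrt{14K\eta}\big).$$

*Proof.* Work in the translated coordinates and drop the fixed arguments. Put $u=2\lambda f$ and $\|u\|^2=\int|\nabla u|^2\sigma$. For all three penalties, $|\psi(r)-r^2|\le2r+1$. Since $\sigma$ is a probability density,
$$|4\lambda\,\tau(f)-J(u)|\le4\lambda\|u\|+4\lambda^2 .\tag{8}$$
We also have $J(u)=2J(u/2)-\frac12\|u\|^2\le2E-\frac12\|u\|^2$. Together these show that $\sup_f\tau(f)$ is finite. They also show that either of the conditions $J(u)\ge-c$ and $4\lambda\tau(f)\ge-3c$ implies $\|u\|=O(\sqrt c)$. For such critics and large $c$, the right side of (8) is at most $c\eta$.

Applying this to $u^y$ gives $4\lambda\sup_f\tau(f)\ge c(L-2\eta)$. A $c\eta/(4\lambda)$-optimal $f$ therefore has $4\lambda\tau(f)\ge c(L-3\eta)\ge-3c$. By (8), it satisfies
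$$4\lambda\tau(f)\le E+c\eta\le c(L+2\eta),\qquad J(u)\ge c(L-4\eta).$$
This proves the estimate for the loss. For the update, the parallelogram identity gives
$$\tfrac14\|u-u^y\|^2=J\Big(\frac{u+u^y}2\Big)-\frac{J(u)+J(u^y)}2\le\tfrac72c\eta .$$
By the Cauchy–Schwarz inequality,
$$|U_y^\pi(u)-U_y^\pi(u^y)|\le\sqrt{K_y^\pi}\,\|u-u^y\|\le c\sqrt{14K\eta}.$$
Since $U_y^\pi(u)=2\lambda U(\theta;f)$, the lemma follows. ∎

### A.2 First Order Divergence

In this section $d=2$. For a finitely supported probability measure $\nu$ on $\mathbb R^2\setminus\mathbb D$, define
$$F_\nu(\vartheta)=\frac{\mathbb E_{x\sim\nu}\big[(x-\vartheta)\,|x-\vartheta|^{-2}\big]}{\mathbb E_{x\sim\nu}\big[|x-\vartheta|^{-1}\big]},\qquad\vartheta\in\mathbb D .$$

**Proof of Theorem 2.**

- By Lemma 9, $V$ is within $\epsilon/2$ of $\frac1k\sum_{j=1}^NF_{\nu_j}$ for some integers $k,N$ and measures $\nu_j$. Repeating the list, we may assume $N\ge2$ and $2/k<\epsilon/4$.
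- Lemma 8 gives $\mathbb P$ and $\theta^*$ for which $\frac2kW_{\mathbb P,\mathbb P}(\theta^*+\cdot)$ is within $3\epsilon/4$ of $V$. The field $W$ is defined below.
- By Lemma 7, maximizers exist, and their updates converge uniformly to $W_{\mathbb P,\mathbb P}/(2\lambda)$ as the stretch tends to zero.

The theorem follows with $c=k/(4\lambda)$. ∎

Write $u=2\lambda f$, $\Delta=u(x)-u(x')$ and $r=|x-x'|$. Then
$$4\lambda\,\tau_P(\mathbb P\Vert\mathbb Q;f)=\mathbb E\big[2\Delta-\Delta^2/r\big]=\mathbb E[r]-\mathbb E\big[(\Delta-r)^2/r\big].\tag{9}$$
Subscripts again denote translations. For finitely supported $\mathbb P$ and $\mathbb Z_\theta$ with disjoint supports, let
$$W_{\mathbb P,\mathbb Z}(\theta)=\mathbb E_{x'\sim\mathbb Z_\theta}[\Phi_u(x')],$$
where $u$ maximizes (9) for $(\mathbb P,\mathbb Z_\theta)$. The next proof shows that this does not depend on the maximizer.

**Lemma 7 (the First Order critic).** *Let $\mathbb P$ have finite support not contained in a line. Let $\theta$ range over a compact set on which $\mathbb P$ and $\mathbb Q_\theta$ have disjoint supports. For small stretch $\alpha$, the supports of $\mathbb P$ and $\mathbb Q'_\theta$ are disjoint and $\tau_F(\mathbb P\Vert\mathbb Q'_\theta;\cdot)$ has maximizers. As $\alpha\to0$, we have $2\lambda U(\theta;f)\to W_{\mathbb P,\mathbb P}(\theta)$, uniformly in $\theta$ and in the maximizer $f$.*

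*Proof.* Disjointness follows from compactness. Let $\mathbb Q$ be any distribution with compact support disjoint from the data. Fix the values $a(x)$ of $u$ at the data points. The unique best value of $u(x')$ in (9) is
$$\Sigma_a(x')=\frac{\mathbb E_x[a(x)/r]-1}{\mathbb E_x[1/r]} .$$
This function is smooth away from the data. Differentiating $\mathbb E_x[(a(x)-\Sigma_a(x'))/r]=1$ shows that $\nabla\Sigma_a(x')=\Phi_u(x')$ whenever $u(x')=\Sigma_a(x')$.

Substituting $\Sigma_a$ into (9) leaves a concave quadratic function of $a$. Its quadratic part is
$$-\mathbb E\big[(a(x)-\bar a(x'))^2/r\big],\qquad\bar a(x')=\mathbb E_x[a/r]\big/\mathbb E_x[1/r],$$
which vanishes only for constant $a$. So the best $a$ is unique up to a constant. It depends continuously on the coefficients, which are $\mathbb Q$-integrals of functions that are smooth away from the data.

A $C^1$ function equal to this $a$ on the data and to $\Sigma_a$ near $\operatorname{supp}\mathbb Q$ maximizes (9) and has zero first order penalty. Hence $\tau_F$ has maximizers. All of them maximize $\tau_P$, so they agree with $\Sigma_a$ on $\operatorname{supp}\mathbb Q$, up to a constant.

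Now take $\mathbb Q=\mathbb Q'_\theta$. Its support contains a segment from each atom of $\mathbb Q_\theta$ toward each data point, and these directions span the plane. Thus $\nabla u=\nabla\Sigma_a$ at the atoms of $\mathbb Q_\theta$. As $\alpha\to0$, the coefficients converge uniformly to those of $\mathbb Q_\theta$, which proves the claim. ∎

**Lemma 8 (gluing).** *Given $\nu_1,\dots,\nu_N$ with $N\ge2$, there are $\theta^*$ and a finitely supported $\mathbb P$, not supported on a line, with the following property. For every $\vartheta\in\mathbb D$, the supports of $\mathbb P$ and $\mathbb Q_{\theta^*+\vartheta}$ are disjoint, and*
$$\Big|W_{\mathbb P,\mathbb P}(\theta^*+\vartheta)-\tfrac12\sum_jF_{\nu_j}(\vartheta)\Big|\le1 .$$

*Proof.* All limits below are uniform in $\vartheta$. For $b\in\mathbb R^2$ let
$$\mathbb P^\circ=\frac1N\sum_j(\nu_j)_{jb},\qquad\mathbb Z=\frac1N\sum_j\delta_{jb}.$$
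For the pair $(\mathbb P^\circ,\mathbb Z_\vartheta)$, expression (9) equals
$$\sum_j\mathbb E_j\big[r-(\Delta/N-r)^2/r\big]-\mathbb E\big[\Delta^2/r\,;\ x,x'\text{ in different clusters}\big],$$
where $\mathbb E_j$ averages over the pairs in cluster $j$.

Test with $u=0$ at the generated points and $u=Nr$ at the data points of each cluster. The squared terms then total $O(1/|b|)$, so the same holds for the maximizer. As $|b|\to\infty$, it follows that $\Delta\to Nr$ within clusters and $\Delta=O(1)$ between them. Hence $\Phi_u(jb+\vartheta)\to NF_{\nu_j}(\vartheta)$. Fix $b$ so that $W_{\mathbb P^\circ,\mathbb Z}$ is within $\frac12$ of $\sum_jF_{\nu_j}$.

Now set
$$\mathbb P=\tfrac12\mathbb P^\circ+\tfrac12\mathbb Z_{-\theta^*},\qquad\text{so that}\qquad\mathbb Q_{\theta^*+\vartheta}=\tfrac12\mathbb Z_\vartheta+\tfrac12\mathbb P^\circ_{\theta^*+\vartheta}.$$
Let $\theta^*\to\infty$ transversally to a line through two atoms of $\mathbb P^\circ$. Eventually the supports are disjoint and $\mathbb P$ is not supported on a line.

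The residual $\mathbb E[(\Delta-r)^2/r]$ is the average of four terms. One belongs to $(\mathbb P^\circ,\mathbb Z_\vartheta)$, and three belong to distant pairs. Test with a minimizer of the first term, extended by $|\theta^*|$ on $\mathbb Z_{-\theta^*}$ and by $-|\theta^*|$ on $\mathbb P^\circ_{\theta^*+\vartheta}$. The three distant terms are then $O(1/|\theta^*|)$.

So, for the optimal $u$, the first term is within $O(1/|\theta^*|)$ of its minimum, and $\Delta=r+O(1)$ on distant pairs. By strict convexity in $\Delta$, the differences in the first term converge to their optimal values. The distant data contribute $O(1/|\theta^*|)$ to the numerator and denominator of $\Phi_u$ on $\mathbb Z_\vartheta$. Therefore $\mathbb E_{\mathbb Z_\vartheta}[\Phi_u]\to W_{\mathbb P^\circ,\mathbb Z}(\vartheta)$.

At each atom of $\mathbb P^\circ_{\theta^*+\vartheta}$ we have $|\Phi_u|\le\max_x|\Delta|/r\to1$. The total error is thus at most $\frac14+\frac12+o(1)$. ∎

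**Lemma 9 (density).** *Nonnegative linear combinations of the fields $F_\nu$ are dense in $C(\mathbb D,\mathbb R^2)$.*

*Proof.* Otherwise the Hahn–Banach theorem gives a nonzero $\mathbb R^2$-valued measure $\mathsf m$ on $\mathbb D$ with $\int F_\nu\cdot d\mathsf m\ge0$ for all $\nu$.

Fix $x\notin\mathbb D$, a unit vector $b$ and $t\ge0$, and write $r=|x-\vartheta|$. Take $\nu$ proportional to $t\delta_x+R\delta_{Rb}$ and let $R\to\infty$. This gives
$$\int\frac{b+t(x-\vartheta)/r^2}{1+t/r}\cdot d\mathsf m(\vartheta)\ge0 .$$
Using both $b$ and $-b$ shows that equality holds at $t=0$. The derivative at $t=0$ is therefore nonnegative for every $b$, which means
$$\int\frac{x-\vartheta}{r^2}\cdot d\mathsf m\ \ge\ \Big|\int r^{-1}\,d\mathsf m\Big| .$$
Average over $x$ on a circle about the origin of radius greater than $1$. The left side averages to zero, because the average of $\log|x-\vartheta|$ is constant for $\vartheta$ inside the circle. Hence $\int r^{-1}d\mathsf m=0$ for all $|x|>1$.

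It remains to use a uniqueness property of such potentials that goes back to Riesz (1938). We include the argument. The planar Laplacian in $x$ maps $r^{-s}$ to $s^2r^{-s-2}$. So $\int r^{-1-2k}d\mathsf m=0$ for all $k\ge0$ and $|x|>1$.

For fixed $x$, these powers span a dense set of continuous functions of $r$ on its compact range. Thus $\int\exp(-|x-\vartheta|^2)\,d\mathsf m(\vartheta)=0$ for $|x|>1$, and by analyticity for all $x$. The Gaussian has a nowhere vanishing Fourier transform, so $\mathsf m=0$. This is a contradiction. ∎
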